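# A Short Convergence Proof for Asynchronous Variance Reduced Composition Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Xu, Liu, Guo and Ling (2018) gave linear convergence bounds for two asynchronous methods for composition optimization, AsyVRSC-Shared and AsyVRSC-Distributed. Their analysis compares each delayed gradient with an undelayed one, and takes five lemmas and two separate main arguments. This paper removes the comparison. The bias and second moment of a delayed gradient are controlled by a Bregman divergence that already occurs, with a favorable sign, in the distance recursion. One lemma and one summation then cover both algorithms. The resulting contraction factor is smaller than the original one wherever the latter is meaningful. We also identify two conditions that the original proofs use but the printed assumptions omit, and show that neither can be dropped.

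## 1 Introduction

We study the finite-sum composition problem

$$
\min_{x\in\mathbb R^{d_1}} f(x):=\frac1{n_1}\sum_{i=1}^{n_1}F_i(G(x)),\qquad G(x):=\frac1{n_2}\sum_{j=1}^{n_2}G_j(x),
\tag{1}
$$

with continuously differentiable $G_j:\mathbb R^{d_1}\to\mathbb R^{d_2}$ and $F_i:\mathbb R^{d_2}\to\mathbb R$. Sampling the inner average generally biases a stochastic gradient. Lian et al. (2017) controlled this bias with the snapshots of SVRG (Johnson and Zhang 2013) and obtained a linearly convergent method, called VRSC below. Shen et al. (2018), cited as [S], extended the method and its rate to asynchronous computation. Wang et al. (2019) studied a related asynchronous proximal method.

The only proof of the theorems of [S] that we know is the original one, which follows the pattern of Reddi et al. (2015). It introduces the gradient estimate that would have been computed without delay. It then proves a Lipschitz bound for the random estimator, and solves an inequality in which the delayed gradients appear on both sides.

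None of these steps is needed. Let $x^*$ solve (1), and put

$$
h(x)=f(x)-f(x^*),\qquad D(u,w)=f(u)-f(w)-\langle\nabla f(w),u-w\rangle .
$$

For the current point $x$ and a stale point $y$, expanding the definitions gives the three-point identity (Chen and Teboulle 1993)

$$
\langle\nabla f(y),x-x^*\rangle=h(x)+D(x^*,y)-D(x,y).
\tag{2}
$$

The proof in [S] discards the nonnegative term $D(x^*,y)$. We keep it. Summed over an epoch, the errors from noise, bias and delay are all bounded by multiples of $D(x^*,y)+h(\text{snapshot})$. The stale points therefore cancel, and no auxiliary sequence or lemma on delayed recursions is required.

This idea has precedents for unbiased gradients. The closest is Feyzmahdavian and Johansson (2023, Section 2 and Lemma A.2), who retain $\|\nabla f(y)\|^2/(2L)$ to absorb the delay in gradient descent. The perturbed iterate analyses of Mania et al. (2017) and Leblond et al. (2018) also work at the point that was read. Allen-Zhu (2017) bounds the SVRG variance by a Bregman divergence based at the query point, as do Zhou et al. (2021) in an asynchronous method. Gower et al. (2018, Appendix A.1) use a related serial bound. What we add is that the single quantity $D(x^*,y)$ absorbs the compositional bias together with the noise and the delay.

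The results are as follows.

- We prove one epoch bound for both architectures (Proposition 1). It implies Theorem 1 of [S] with its exact constants, over its whole parameter range.
- The same bound gives Theorem 2 of [S], after correcting a misprint and stating sparsity in the form that its proof uses.
- Two of the three step size restrictions in [S] are removed, and longer delays are allowed.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Set $f_i=F_i\circ G$ and $\nabla f_{ij}(x)=\nabla G_j(x)^\top\nabla F_i(G(x))$, so that $\nabla f_i$ is the average of $\nabla f_{ij}$ over $j$. Uniform averages over indices are denoted by $\mathbb E_i$ and $\mathbb E_{i,j}$.

## 2 Preliminary: VRSC

Given a snapshot $z$, VRSC stores $G(z)$, $\nabla G(z)$ and $\nabla f(z)$. To estimate $\nabla f(y)$, it draws an outer index $i$ and two multisets $A,B$ of inner indices, of sizes $a,b$. All draws are uniform and independent. It then forms

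$$
\begin{aligned}
\widehat G&=G(z)+\frac1a\sum_{j\in A}\big(G_j(y)-G_j(z)\big),\\
\nabla\widehat G&=\nabla G(z)+\frac1b\sum_{j\in B}\big(\nabla G_j(y)-\nabla G_j(z)\big),\\
v&=(\nabla\widehat G)^\top\nabla F_i(\widehat G)-\nabla f_i(z)+\nabla f(z).
\end{aligned}
\tag{3}
$$

## 3 The Algorithms

In both algorithms of [S], epoch $s$ starts at $x_0=z=\widetilde x^s$ and makes $K$ updates with step size $\eta>0$:

$$
x_{t+1}=x_t+\delta_t,\qquad \delta_t=-\eta S_tv_t,\qquad y_t=x_t-\sum_{m\in J(t)}\delta_m .
\tag{4}
$$

Here $y_t$ is the point read by the worker, $J(t)\subseteq\{0,\dots,t-1\}$ lists the updates it missed, and $v_t$ is the estimate (3) at $y_t$. The next snapshot is $\widetilde x^{s+1}=x_r$, with $r$ drawn independently and uniformly from $\{0,\dots,K-1\}$. The matrix $S_t$ is an orthogonal projection with mean $pI$.

### 3.1 AsyVRSC-Shared

The matrix $S_t$ projects onto one uniformly chosen coordinate, so $p=1/d_1$. Reads may be inconsistent, so $J(t)$ need not be an interval.

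### 3.2 AsyVRSC-Distributed

The master applies the whole gradient, so $S_t=I$ and $p=1$. Each $y_t$ is one of $x_0,\dots,x_t$.

## 4 Theoretical Analysis

Let $\mathbb E_t$ denote expectation given the history before update $t$, including $J(t)$. The draws of step $t$, including $S_t$, are independent of one another and of this history. This is the sampling model implicit in the computations of [S]; see Leblond et al. (2018) for a discussion. The iterates of a finite run take finitely many values, so all expectations exist.

### 4.1 AsyVRSC-Shared

**Assumption 1 (Lipschitz Gradient).** The maps $\nabla F_i$, $\nabla G_j$ and $\nabla f_{ij}$ are Lipschitz with constants $L_F$, $L_G$ and $L_f$.

**Assumption 2 (Strong Convexity).** The function $f$ is $\mu_f$-strongly convex, and each $f_i$ is convex.

**Assumption 3 (Bounded Gradient).** We have $\|\nabla G_j\|\le B_G$ on a convex set containing all snapshots and read points. Also, $\|\nabla F_i\|\le B_F$ at every estimate $\widehat G$ that the algorithm can form.

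**Assumption 4 (Bounded Delay).** For every $t$, $J(t)\subseteq\{t-T,\dots,t-1\}$.

This list differs from the printed list of [S] in two places.

First, [S] imposes Assumption 3 on the whole space. That bounds $\nabla f$ globally and contradicts strong convexity, a conflict known for SGD (Nguyen et al. 2018). Taken literally, the printed theorems are thus vacuous. We do not exploit this, and prove them under the weaker local bound, which can be satisfied. For example, if the $G_j$ are affine, then $B_G$ is global, $L_G=0$, and $B_F$ drops out of every bound below.

Second, [S] does not list convexity of the $f_i$. It uses this property in the proof of its Lemma 1, where Theorem 2.1.5 of Nesterov (2004) is applied to each $f_i$. Section 5.1 shows that the bound fails without it, and Remark 1 gives what remains true.

Define

$$
c=\frac{B_G^4L_F^2}{a},\qquad c'=\frac{B_F^2L_G^2}{b},\qquad R=\frac{64}{\mu_f}(c+c')+8L_f ,\qquad \Phi_t=D(x^*,y_t)+h(z).
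$$

The constant $R$ is that of [S]. The next two statements hold for both algorithms.

**Lemma 1.** *Under Assumptions 1–3, the estimate $v_t$ and its bias $\beta_t=\mathbb E_tv_t-\nabla f(y_t)$ satisfy*

$$
\|\beta_t\|^2\le\frac{4c}{\mu_f}\Phi_t,\qquad \mathbb E_t\|v_t\|^2\le R\,\Phi_t .
$$

**Proposition 1.** *Let Assumptions 1–4 hold. Let $\ell$ satisfy $D(u,w)\le\frac\ell2\|u-w\|^2$ for all $u,w$; the choice $\ell=L_f$ is always valid. If*

$$
\varepsilon:=(\eta+\ell pT^2\eta^2)R+\frac{32c}{\mu_f^2}\le2,
$$

*then*

$$
\mathbb E\,h(\widetilde x^{s+1})\le\frac47\Big(\frac{2}{\mu_f\eta pK}+\varepsilon\Big)\,\mathbb E\,h(\widetilde x^s).
\tag{5}
$$

The main theorem of [S] is a weakening of (5).

**Theorem 1 ([S], Theorem 1).** *Let Assumptions 1–4 hold, and set*

$$
U=\frac{48\eta cK}{d_1\mu_f^2},\qquad
P=\frac{\eta^2}{d_1}+\frac{L_fT^2\eta^3}{d_1^2}+\frac{24cT^2\eta^3}{d_1^2\mu_f},\qquad
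Q=\frac{2}{1-[40B_G^4L_F^2+4B_F^2L_G^2]\frac{\eta^2T^2}{d_1}} .
$$

*Whenever the denominators of $Q$ and of (6) are positive, AsyVRSC-Shared satisfies*

$$
\mathbb E\,h(\widetilde x^{s+1})\le\frac{\frac2{\mu_f}+PQRK+U}{\frac{7\eta K}{4d_1}-PQRK-U}\;\mathbb E\,h(\widetilde x^s).
\tag{6}
$$

The positivity conditions are implicit in [S], whose proof divides by both quantities.

**Corollary 1.** *Let Assumptions 1–4 hold, and choose*

$$
a\ge\frac{1024B_G^4L_F^2}{\mu_f^2},\qquad b\ge\frac{32B_F^2L_G^2}{\mu_fL_f},\qquad \eta\le\frac1{320L_f},\qquad K\ge\frac{16}{5\mu_f\eta p}.
\tag{7}
$$

*If $T\le64\sqrt{d_1}$, then AsyVRSC-Shared satisfies $\mathbb E\,h(\widetilde x^{s+1})\le\frac23\,\mathbb E\,h(\widetilde x^s)$.*

With $\eta=1/(320L_f)$, condition (7) admits the batch sizes of [S] and its epoch length $K=1024L_fd_1/\mu_f$. The corollary in [S] defines $\eta$ as the minimum of this number and two others, but its calculation substitutes $1/(320L_f)$. A smaller step needs a longer epoch, as in (7). The two other restrictions on $\eta$ are unnecessary.

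Neither (7) nor the factor $2/3$ depends on $T$. In the stated range of delays, the guaranteed number of updates is therefore the same as for one worker. This is the linear speedup asserted in [S] for $T\le\sqrt{d_1}$. Remark 2 extends the range to $T\le44d_1$.

### 4.2 AsyVRSC-Distributed

In our proof, sparsity serves only to reduce $\ell$.

**Assumption 5 (Sparsity).** Each $\nabla f_{ij}$ is supported on, and depends only on, a set of coordinates $\Omega_{ij}$. Moreover, $\mathbb E_{i,j}\|w_{\Omega_{ij}}\|^2\le\Delta\|w\|^2$ for all $w$, where $w_\Omega$ is the restriction of $w$ to $\Omega$.

This is the condition of Reddi et al. (2015), and it is what [S] uses to bound its terms $T_9$ and $T_{10}$. The printed assumption in [S] instead defines $\Delta$ as the largest fraction of nonzero entries in a component gradient or Jacobian. Section 5.2 shows that the bound fails with that definition.

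**Theorem 2 ([S], Theorem 2, corrected).** *Let Assumptions 1–5 hold, and set*

$$
U=\frac{48\eta cK}{\mu_f^2},\qquad
P=\eta^2+\Delta L_fT^2\eta^3+\frac{24c\Delta T^2\eta^3}{\mu_f},\qquad
Q=\frac{2}{1-[40B_G^4L_F^2+4B_F^2L_G^2]\Delta\eta^2T^2}.
$$

*Whenever the denominators of $Q$ and of (8) are positive, AsyVRSC-Distributed satisfies*

$$
\mathbb E\,h(\widetilde x^{s+1})\le\frac{\frac2{\mu_f}+PQRK+U}{\frac74\eta K-PQRK-U}\;\mathbb E\,h(\widetilde x^s).
\tag{8}
$$

The statement in [S] prints $\mu_f/2$ in the numerator. Its derivation gives $2/\mu_f$, as in Theorem 1.

**Corollary 2.** *Under Assumptions 1–5, choose the parameters as in (7) with $p=1$. If $T\le64/\sqrt\Delta$, then AsyVRSC-Distributed satisfies $\mathbb E\,h(\widetilde x^{s+1})\le\frac23\,\mathbb E\,h(\widetilde x^s)$.*

## 5 Examples

The following examples explain the form of Assumptions 2 and 5. The convergence proof does not depend on them.

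In both examples, $n_2=1$, $G(x)=x$, $p=1$ and $\eta=1/320$, so $B_G=1$ and $L_G=0$. In both, $(PQRK+U)/(\eta K)$ tends to a number below $0.06$ as $a\to\infty$. We take $a$ large enough that it is at most $0.1$. The factor in (6) or (8) then has positive denominators and is at most

$$
1+\frac{2}{\mu_f\eta K}.
\tag{9}
$$

### 5.1 Nonconvex Components

Let $d_1=1$, $T=0$, $\mu_f=\eta/4$ and $z=1$. Take the two outer functions $(\mu_f\pm1)y^2/2$, so that $L_f=L_F=1+\mu_f$. Assumptions 1–4 hold, except that one $f_i$ is concave. The iteration is

$$
x_{t+1}=(1-\eta\mu_f)x_t\mp\eta(x_t-1),
$$

with independent fair signs. Hence

$$
\operatorname{Var}x_{t+1}=(1-\eta\mu_f)^2\operatorname{Var}x_t+\eta^2\,\mathbb E(x_t-1)^2\ge(1+\eta^2/2)\operatorname{Var}x_t .
$$

Since $x_1\ne1$, we have $\operatorname{Var}x_2>0$. Thus $\mathbb E\,h(x_r)\ge\frac{\mu_f}{2K}\operatorname{Var}x_{K-1}\to\infty$ as $K\to\infty$, whereas (9) stays bounded.

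### 5.2 Sparse Gradients That Share a Coordinate

Let $T=K\ge2$ and $d_1=K^2$. As outer functions take $d_1-1$ copies of $y_1^2/2$ and one copy of $y_k^2/2$ for each $k=2,\dots,d_1$. Then $L_f=L_F=1$ and $\mu_f=1/(2(d_1-1))$. The printed definition in [S] gives $\Delta=1/d_1$, so $\Delta T^2=1$ and (9) is $O(K)$.

Let $z$ be the first unit vector, and let $K$ workers each return one gradient computed at $z$. Assumptions 1–4 hold, and (3) gives $v_t=\nabla f(z)=z/2$. Therefore

$$
\frac{\mathbb E\,h(x_r)}{h(z)}=\frac1K\sum_{t=0}^{K-1}\Big(1-\frac{\eta t}2\Big)^2\sim\frac{\eta^2K^2}{12},
$$

which exceeds (9) for large $K$.

## 6 Conclusion

Both AsyVRSC algorithms can be analyzed using only the gradients they actually compute. Once the stale point is measured by $D(x^*,y_t)$, one identity absorbs the noise, the compositional bias and the delay. The two architectures enter only through the numbers $p$ and $\ell$.

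## Appendix A: Some Basic Facts

We use one textbook result (Nesterov 2004, Theorem 2.1.5). If $\varphi$ is convex with $L$-Lipschitz gradient, then for all $u,w$,

$$
\frac1{2L}\|\nabla\varphi(u)-\nabla\varphi(w)\|^2\le\varphi(u)-\varphi(w)-\langle\nabla\varphi(w),u-w\rangle\le\frac L2\|u-w\|^2 .
$$

Each $\nabla f_i$ is $L_f$-Lipschitz, being an average of the $\nabla f_{ij}$. Apply the result to $f_i$ and average over $i$. This shows that $\ell=L_f$ is valid, and gives the first inequality in

$$
\mathbb E_i\|\nabla f_i(u)-\nabla f_i(w)\|^2\le2L_fD(u,w),\qquad \|u-w\|^2\le\frac2{\mu_f}D(u,w).
\tag{10}
$$

The second inequality is strong convexity. Note that $\mu_f\le L_f$ and $h(u)=D(u,x^*)$.

We also use that the mean $\bar\zeta$ of $n$ independent copies of a random vector $\zeta$ satisfies

$$
\mathbb E\|\bar\zeta-\mathbb E\zeta\|^2=\tfrac1n\big(\mathbb E\|\zeta\|^2-\|\mathbb E\zeta\|^2\big)\le\tfrac1n\mathbb E\|\zeta\|^2 .
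\tag{11}
$$

## Appendix B: Convergence Analysis for Section 4.1

**Proof of Lemma 1.** Condition on the history and drop the index $t$. Write $v=g+e+e'$, where

$$
\begin{aligned}
g&=\nabla f_i(y)-\nabla f_i(z)+\nabla f(z),\\
e&=\nabla G(y)^\top\big(\nabla F_i(\widehat G)-\nabla F_i(G(y))\big),\\
e'&=\big(\nabla\widehat G-\nabla G(y)\big)^\top\nabla F_i(\widehat G).
\end{aligned}
$$

The SVRG term $g$ has mean $\nabla f(y)$. It equals $\nabla f_i(y)-\nabla f_i(x^*)$ minus the centered version of $\nabla f_i(z)-\nabla f_i(x^*)$. Using (11) with $n=1$, and (10) at the pairs $(x^*,y)$ and $(z,x^*)$, we get

$$
\mathbb E\|g\|^2\le4L_f\Phi,\qquad \|y-z\|^2\le2\|y-x^*\|^2+2\|z-x^*\|^2\le\frac4{\mu_f}\Phi .
$$

The vector $\widehat G-G(y)$ is a centered mean of $a$ independent vectors, each of norm at most $B_G\|y-z\|$. Also $\|e\|\le B_GL_F\|\widehat G-G(y)\|$. Given $(A,i)$, the vector $e'$ is a centered mean of $b$ independent vectors, each of norm at most $B_FL_G\|y-z\|$. So $\mathbb Ee'=0$, and (11) gives

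$$
\mathbb E\|e\|^2\le c\|y-z\|^2\le\frac{4c}{\mu_f}\Phi,\qquad \mathbb E\|e'\|^2\le c'\|y-z\|^2\le\frac{4c'}{\mu_f}\Phi .
$$

Since $\beta=\mathbb Ee$, Jensen's inequality gives the first claim. The second follows from

$$
\mathbb E\|v\|^2\le2\mathbb E\|g\|^2+4\mathbb E\|e\|^2+4\mathbb E\|e'\|^2\le\Big(8L_f+\frac{16(c+c')}{\mu_f}\Big)\Phi\le R\Phi .\qquad\square
$$

**Proof of Proposition 1.** Since $S_t$ is an independent orthogonal projection with mean $pI$, Lemma 1 gives

$$
\mathbb E_t\delta_t=-\eta p\big(\nabla f(y_t)+\beta_t\big),\qquad \mathbb E_t\|\delta_t\|^2=\eta^2p\,\mathbb E_t\|v_t\|^2\le\eta^2pR\,\Phi_t .
\tag{12}
$$

By Young's inequality, (10) and Lemma 1,

$$
-2\langle\beta_t,x_t-x^*\rangle\le\frac{\mu_f}8\|x_t-x^*\|^2+\frac8{\mu_f}\|\beta_t\|^2\le\frac14h(x_t)+\frac{32c}{\mu_f^2}\Phi_t .
$$

Expand $\|x_t+\delta_t-x^*\|^2$, and insert these estimates, the identity (2), and $2D(x_t,y_t)\le\ell\|x_t-y_t\|^2$:

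$$
\frac{\mathbb E_t\|x_{t+1}-x^*\|^2-\|x_t-x^*\|^2}{\eta p}
\le-\frac74h(x_t)-2D(x^*,y_t)+\ell\|x_t-y_t\|^2+\Big(\eta R+\frac{32c}{\mu_f^2}\Big)\Phi_t .
\tag{13}
$$

Sums over $t$ below run from $0$ to $K-1$. Each read misses at most $T$ updates, and each update is missed by at most $T$ reads. By Cauchy–Schwarz and (12),

$$
\mathbb E\sum_t\|x_t-y_t\|^2\le T\,\mathbb E\sum_t\sum_{m\in J(t)}\|\delta_m\|^2\le T^2\,\mathbb E\sum_t\|\delta_t\|^2\le pT^2\eta^2R\sum_t\mathbb E\Phi_t .
\tag{14}
$$

Take expectations in (13) and sum. Using (14) and $\|x_0-x^*\|^2\le2h(z)/\mu_f$, we obtain

$$
\frac74\sum_t\mathbb E\,h(x_t)+2\sum_t\mathbb E\,D(x^*,y_t)\le\frac{2\,\mathbb E\,h(z)}{\mu_f\eta p}+\varepsilon\sum_t\mathbb E\big[D(x^*,y_t)+h(z)\big].
$$

Since $\varepsilon\le2$ and $D\ge0$, the terms $D(x^*,y_t)$ can be deleted from both sides. Now divide by $7K/4$ and use $\mathbb E\,h(\widetilde x^{s+1})=\frac1K\sum_t\mathbb E\,h(x_t)$. This proves (5). $\square$

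**Proof of Theorem 1.** Take $p=1/d_1$ and $\ell=L_f$. Since $Q\ge2$,

$$
\eta pK\varepsilon=(p\eta^2+\ell p^2T^2\eta^3)RK+\frac{32\eta pcK}{\mu_f^2}\le PQRK+U<\frac74\eta pK .
\tag{15}
$$

Thus $\varepsilon<7/4$ and Proposition 1 applies. Its factor equals $(2/\mu_f+\eta pK\varepsilon)/(\frac74\eta pK)$. By (15), this fraction has a smaller numerator and a larger denominator than the one in (6). $\square$

**Proof of Corollary 1.** Condition (7) gives $c\le\mu_f^2/1024$ and $c'\le\mu_fL_f/32$. Hence $R\le\mu_f/16+10L_f\le11L_f$. With $\ell=L_f$, the delay bound gives $\ell pT^2\le64^2L_f$, so

$$
\varepsilon\le\frac{11}{320}+\frac{11}{25}+\frac1{32}<0.51 .
$$

The factor in (5) is therefore at most $\frac47(\frac58+0.51)<\frac23$. $\square$

**Remark 1 (nonconvex components).** Without convexity of the $f_i$, Assumption 1 and strong convexity still give the first inequality of (10), with $L_f^2/\mu_f$ in place of $L_f$. The choice $\ell=L_f$ remains valid because $\nabla f$ is $L_f$-Lipschitz. So Lemma 1, Proposition 1 and both theorems hold with $8L_f^2/\mu_f$ in place of $8L_f$ in $R$.

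**Remark 2 (longer delays).** Inequality (14) can be sharpened for coordinate updates. Let $|\cdot|$ act coordinatewise, and let $W_t=\{m\ge0:t-T\le m<t\}$. Then $|x_t-y_t|\le\sum_{m\in W_t}|\delta_m|$.

Write $|\delta_m|=u_m+\xi_m$, where $u_m=\mathbb E_m|\delta_m|=\eta p\,\mathbb E_m|v_m|$. The $\xi_m$ are martingale differences with $\mathbb E\|\xi_m\|^2\le\mathbb E\|\delta_m\|^2$, and Jensen's inequality gives $\mathbb E\|u_m\|^2\le p\,\mathbb E\|\delta_m\|^2$. Therefore

$$
\mathbb E\|x_t-y_t\|^2\le2(1+pT)\sum_{m\in W_t}\mathbb E\|\delta_m\|^2 .
$$

So $pT^2$ may be replaced by $2pT(1+pT)$ in the final bound of (14) and in $\varepsilon$. Since $2\cdot44\cdot45<64^2$, Corollary 1 also holds for $T\le44d_1$. Feyzmahdavian and Johansson (2023) obtained an analogous improvement for the ARock method.

## Appendix C: Convergence Analysis for Section 4.2

**Proof of Theorem 2.** By Assumptions 1 and 5, for all $x,w$ and $\lambda\ge0$,

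$$
\langle\nabla f(x+\lambda w)-\nabla f(x),w\rangle
=\mathbb E_{i,j}\langle\nabla f_{ij}(x+\lambda w)-\nabla f_{ij}(x),w\rangle
\le\lambda L_f\,\mathbb E_{i,j}\|w_{\Omega_{ij}}\|^2\le\lambda\Delta L_f\|w\|^2 .
$$

Integrating over $\lambda\in[0,1]$ shows that $\ell=\Delta L_f$ is valid. With this $\ell$ and $p=1$, inequality (15) holds for the constants of Theorem 2. As before, (5) implies (8). $\square$

**Proof of Corollary 2.** Here $\ell pT^2=\Delta L_fT^2\le64^2L_f$, so the calculation for Corollary 1 applies unchanged. $\square$

## References

Allen-Zhu Z (2017) Katyusha: The first direct acceleration of stochastic gradient methods. Journal of Machine Learning Research 18(1):8194–8244

Chen G, Teboulle M (1993) Convergence analysis of a proximal-like minimization algorithm using Bregman functions. SIAM Journal on Optimization 3(3):538–543

Feyzmahdavian HR, Johansson M (2023) Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees. arXiv:2109.04522

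Gower RM, Le Roux N, Bach F (2018) Tracking the gradients using the Hessian: A new look at variance reducing stochastic methods. arXiv:1710.07462

Johnson R, Zhang T (2013) Accelerating stochastic gradient descent using predictive variance reduction. In: Advances in Neural Information Processing Systems, pp 315–323

Leblond R, Pedregosa F, Lacoste-Julien S (2018) Improved asynchronous parallel optimization analysis for stochastic incremental methods. arXiv:1801.03749

Lian X, Wang M, Liu J (2017) Finite-sum composition optimization via variance reduced gradient descent. arXiv:1610.04674

Mania H, Pan X, Papailiopoulos D, Recht B, Ramchandran K, Jordan MI (2017) Perturbed iterate analysis for asynchronous stochastic optimization. arXiv:1507.06970

Nesterov Y (2004) Introductory Lectures on Convex Optimization: A Basic Course. Kluwer

Nguyen LM, Nguyen PH, van Dijk M, Richtárik P, Scheinberg K, Takáč M (2018) SGD and Hogwild! Convergence without the bounded gradients assumption. arXiv:1802.03801

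Reddi SJ, Hefny A, Sra S, Póczos B, Smola A (2015) On variance reduction in stochastic gradient descent and its asynchronous variants. arXiv:1506.06840

[S] Shen S, Xu L, Liu J, Guo J, Ling Q (2018) Asynchronous stochastic composition optimization with variance reduction. arXiv:1811.06396

Wang P, Liu R, Zheng N, Gong Z (2019) Asynchronous proximal stochastic gradient algorithm for composition optimization problems. In: Thirty-Third AAAI Conference on Artificial Intelligence

Zhou K, So AMC, Cheng J (2021) Accelerating perturbed stochastic iterates in asynchronous lock-free optimization. arXiv:2109.15292
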